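# Sharp Constants for the Moment Bounds Behind Sparse Random Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit guarantees for sparse random embeddings, such as those of Skorski, Temperoni and Theobald, rest on Latała's inequality for sums of independent variables and on a bound for quadratic chaos. We ask how much these estimates lose. We show that (a) the *best universal constants in Latała's inequality* are $1/e$ and $e$, where the previous lower constants were about $0.116$ for symmetric and $0.155$ for nonnegative summands. Optimizing the scale in Latała's functional gives (b) a formula accurate within a factor of $e$, which extends with optimal constants to *elementary symmetric polynomials of every degree*. For sums, (c) *symmetry can be dropped*: the positive part of any sum of independent centered variables obeys the same two-sided estimate. As consequences, (d) the constant $4$ in the quadratic chaos bound is optimal, and we obtain embedding guarantees with explicit converses. The lower bounds come from one application of Hölder's inequality, which turns a moment into the probability of exactly $k$ heads among independent coins.

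## 1 Introduction

### 1.1 Background: Moments of Sums

Random linear maps nearly preserve Euclidean norms [15], even when their matrices are sparse [16]. The data-dependent analyses in [13,22] proceed in two steps. They bound the error of one row, which is a quadratic chaos $\sum_{i\ne j}Z_iZ_j$, and then add up the rows using a theorem of Latała [18].

To state that theorem, let $Z_1,\dots,Z_n$ be independent, and for $L>0$ put

$$t_L=\min\Big\{t>0:\ \prod_i\|1+Z_i/t\|_d\le e^{L}\Big\}.$$

If the $Z_i$ are nonnegative and $d\ge1$, or symmetric and $d\ge2$, then

$$\frac{e-1}{2e^2}\,t_1\ \le\ \Big\|\sum_iZ_i\Big\|_d\ \le\ e\,t_1. \tag{1}$$

Thus one-dimensional integrals determine these moments up to a universal factor.

### 1.2 Motivation: How Much Do These Estimates Lose?

For asymptotic results the factor does not matter. Skorski, Temperoni and Theobald [22] want numerical guarantees, and there it does: the two sides of (1) differ by a factor of more than $23$. To improve the constant, they move from the level $L=1$ to $L=1/2$. They dominate the skewed row errors by symmetric variables, so that the theorem applies. They also show, for symmetric variables and even $d$, that

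$$\Big\|\sum_{i\ne j}Z_iZ_j\Big\|_d\le4\,\Big\|\sum_iZ_i\Big\|_d^2, \tag{2}$$

and suggest that the constant can be lowered.

This raises a question that we have not found in the literature. *Exactly how accurately does the product $\prod_i\|1+Z_i/t\|_d$ determine the moments of the sum and of the chaos, and is symmetry needed?*

### 1.3 Contributions

**A Sharp Variational Formula.** For nonnegative variables and $d\ge1$, or symmetric variables and $d\ge2$, we prove

$$\Big\|\sum_iZ_i\Big\|_d\ \le\ \inf_{t>0}\ t\prod_i\|1+Z_i/t\|_d\ \le\ e\,\Big\|\sum_iZ_i\Big\|_d .$$

With $t^k$ in place of the leading $t$, the same expression determines the moments of the $k$-th elementary symmetric polynomial. The optimal factor is then $e^kk!/k^k\sim\sqrt{2\pi k}$ (Theorem 1).

**No Symmetry, One Tail at a Time.** With positive parts throughout, the formula for sums holds for all independent variables with nonnegative means (Theorem 2).

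**Optimal Constants at Every Level.** The best universal constants relating $\|\sum_i Z_i\|_d$ to $t_L$ are $\min(L,1/e)$ and $e^L$ (Theorem 3). In particular, the best constants in (1) are $1/e$ and $e$.

**Consequences for Embeddings.** No constant below $4$ works in (2) for all $d$ (Corollary 1). For every input, we estimate the row moments within a factor of $e^2/2$, and the even moments of the total error, up to order twice the sparsity, within a factor of at most $e^2$ (Theorem 4).

### 1.4 Related Work

**Constants in Latała's Inequality.** The closest result is due to Hitczenko and Montgomery-Smith [10]. For nonnegative variables they reprove (1) by expanding the product and decoupling its terms. Their lower constant is $\kappa\approx0.155$, the root of $\sum_{k\ge0}(2k+1)^k\kappa^k/k!=e$. We know of no better constant, and of no improvement on (1) for symmetric variables. In these two classes, our upper bounds for sums are essentially Latała's.

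**Tails and Chaoses.** One-sided tails and quantiles of general sums have been approximated through truncation [9,17]; see also [11]. Moment bounds for chaoses are available under tail assumptions [19], or with constants that grow with the moment order [7]. We need no truncation or tail assumption, but we treat only elementary symmetric polynomials.

**Polynomial Capacity.** For nonnegative constants $Z_i$, our formula is the capacity of a real-rooted polynomial, and Theorem 1 is the known coefficient bound of Gurvits type [8,1]. The new step is a transfer from constants to $L^d$ norms. It is analogous to Cramér's exponential tilting, and it finishes with an inequality of Hoeffding [12]. The last step in the proof of Theorem 3 resembles the $1/e$ bound for Bruss's odds theorem [2].

**Sparse Embeddings.** The worst-case error at a given dispersion is known up to unspecified constants [6,13]. Explicit upper bounds are the subject of [21,22]. Theorem 4 supplies explicit lower bounds as well, for each individual input.

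## 2 Sharp Moment Estimates

We fix the notation, state the two lemmas behind the analysis, and then give the results. All proofs are in Appendix A.

### 2.1 Preliminaries & Notation

Write $\|X\|_d=(\mathbb E|X|^d)^{1/d}$ and $u_+=\max(u,0)$. The real variables $Z_1,\dots,Z_n$ are independent, with $\mathbb E|Z_i|^d<\infty$. A variable is *null* if it vanishes almost surely. The elementary symmetric polynomials are

$$S_k=\sum_{|I|=k}\ \prod_{i\in I}Z_i,\qquad S_0=1 .$$

So $S_1$ is the sum, and $2S_2$ is the chaos in (2). We work in four regimes.

| Regime | Variables | Order $d$ | Meaning of $\langle u\rangle$ |
|---|---|---|---|
| (N) | nonnegative | real, $d>0$ | $\lvert u\rvert$ |
| (S) | symmetric | real, $d\ge2$ | $\lvert u\rvert$ |
| (M) | $\mathbb EZ_i^j\ge0$ for $j=1,\dots,d$ | even, $d\ge2$ | $\lvert u\rvert$ |
| (C) | $\mathbb EZ_i\ge0$ | real, $d\ge2$ | $u_+$ |

Our constants are binomial and Poisson probabilities at the mean:

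$$\beta_{n,k}=\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k},\qquad \beta_k=\frac{k^ke^{-k}}{k!}\ge\frac1{e\sqrt k},$$

with $\beta_{n,n}=1$. We use the following case of Hoeffding's inequality [12, Theorem 5]. If $N$ is a sum of $n$ independent Bernoulli variables, and $\mathbb EN=k$ is an integer, then

$$\Pr[N=k]\ge\beta_{n,k}. \tag{3}$$

Appending null summands to a binomial variable and passing to the limit shows that $\beta_{n,k}\ge\beta_k$.

### 2.2 Construction of the Estimates

Define

$$\Pi(t)=\prod_{i=1}^n\big\|\langle1+Z_i/t\rangle\big\|_d,\qquad \Lambda_k=\inf_{t>0}t^k\,\Pi(t).$$

The function $\Pi$ is continuous and tends to $1$ as $t\to\infty$. Each factor is at least $1$: this is clear in (N) and follows from Jensen's inequality otherwise.

If $Z_i$ is not null, then $\mathbb E\langle Z_i\rangle^d>0$, and its factor tends to infinity as $t\to0$. Hence, unless all variables are null, $t_L=\min\{t>0:\Pi(t)\le e^L\}$ exists and satisfies $\Pi(t_L)=e^L$.

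### 2.3 Key Techniques

**From Moments to Coins.** We test $S_k$ against the function dual to $\prod_i(1+Z_i/t)$ in Hölder's inequality. That function is itself a product, so the pairing can be computed exactly.

**Lemma 1.** *In each regime there are continuous functions $q_i:(0,\infty)\to[0,1)$ with the following properties.*

*(a) We have $q_i(t)\to0$ as $t\to\infty$. If $Z_i$ is not null, then $q_i(t)\to1$ as $t\to0$.*

*(b) If $d\ge1$, then $\prod_i(1-q_i(t))\le1/\Pi(t)$.*

*(c) If $N_t$ is a sum of independent $\mathrm{Bern}(q_i(t))$ variables, then for $1\le k\le n$,*

$$\|\langle S_k\rangle\|_d\ \ge\ t^k\,\Pi(t)\,\Pr[N_t=k]^{\max(1,1/d)}.$$

We then tune $t$ so that $N_t$ has mean $k$, and apply (3).

**Extracting One Term of the Product.** The upper bounds isolate a term of $\prod_i(1+Z_i/t)=\sum_kS_k/t^k$. In regime (C) the positive parts destroy this expansion, and we use the potential $1+u_+^d$ instead.

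**Lemma 2.** *In (N), (S) and (M) we have $\|S_k\|_d\le t^k\Pi(t)$ for all $k$ and $t>0$. In all four regimes, if $d\ge1$, then*

$$1+\mathbb E\langle S_1/t\rangle^d\le\Pi(t)^d.$$

### 2.4 Two-Sided Moment Bounds

**Theorem 1 (Variational Formula).** *In (N), (S) and (M), for $1\le k\le n$,*

$$\beta_{n,k}^{\max(1,1/d)}\,\Lambda_k\ \le\ \|S_k\|_d\ \le\ \Lambda_k .$$

*The upper bound is attained. In (N) and (M), the lower constant is optimal for every $n,k,d$. In (S), it is optimal for every $n,k$ among constants independent of $d$.*

**Theorem 2 (One-Sided Formula).** *Let $Z_1,\dots,Z_n$ be independent with $\mathbb EZ_i\ge0$, and let $d\ge2$. Then*

$$\Big(1-\frac1n\Big)^{n-1}\Lambda_1\ \le\ \Big\|\Big(\sum_iZ_i\Big)_+\Big\|_d\ \le\ \Lambda_1,\qquad \Lambda_1=\inf_{t>0}t\prod_i\|(1+Z_i/t)_+\|_d .$$

*Both constants are optimal for every $n$ and $d$, even among centered variables.*

For centered variables, applying the theorem to $-Z_i$ describes the other tail. Symmetrization cannot separate the two. For example, if the $1-Z_i$ are standard exponentials, then $(S_1)_+\le n$, whereas $\|S_1\|_d\to\infty$ with $d$.

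**Theorem 3 (Optimal Latała Inequality).** *In each regime, suppose that $d\ge1$ and that not all variables are null. Then, for every $L>0$,*

$$\min(L,1/e)\;t_L\ \le\ \|\langle S_1\rangle\|_d\ \le\ (e^{Ld}-1)^{1/d}\;t_L .$$

*In each regime, the upper constant is optimal for every $L$ and $d$. The lower constant is optimal for every $L$ among constants independent of $n$ and $d$.*

Theorem 1 also compares different degrees, as Maclaurin's inequality does for numbers.

**Corollary 1 (Comparison of Chaoses).** *In (N), (S) and (M), for $d\ge1$ and $1\le k\le l\le n$,*

$$\|S_l\|_d^{1/l}\le\beta_k^{-1/k}\,\|S_k\|_d^{1/k}.$$

*For each $k$, this is the best constant independent of $l,n,d$. Moreover, $4$ is the best constant in (2) independent of $n$ and $d$.*

### 2.5 Guarantees for Sparse Embeddings

Let $A$ be an $m\times n$ matrix with independent columns. Each column has $s$ entries $\pm1/\sqrt s$, with independent uniform signs, on a uniformly random set of $s$ rows. Its other entries are zero. Put $p=s/m$ and $Y_{ri}=\sqrt s\,A_{ri}$. As in [13,22], write

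$$E(x)=\|Ax\|_2^2-\|x\|_2^2=\frac1s\sum_{r=1}^mE_r(x),\qquad E_r(x)=\sum_{i\ne j}x_ix_jY_{ri}Y_{rj}.$$

**Theorem 4 (Error Moments).** *Fix $x\in\mathbb R^n$, where $n\ge2$.*

*(a) For real $d\ge2$, we have $2e^{-2}R_d\le\|E_r(x)\|_d\le R_d$, where*

$$R_d=2\inf_{t>0}t^2\prod_i\Big(1-p+\frac p2\Big|1+\frac{x_i}t\Big|^d+\frac p2\Big|1-\frac{x_i}t\Big|^d\Big)^{1/d}.$$

*(b) For even $d\ge2$, we have $\|E(x)\|_d\le Q_d$, where*

$$Q_d=s^{-1}\inf_{t>0}t\,\|1+E_1(x)/t\|_d^m .$$

*If also $d\le2s$, then $\|E(x)\|_d\ge e^{-1-d/(2s)}Q_d$.*

*(c) For real $d\ge3$ and either sign,*

$$\|(\pm E(x))_+\|_d\le s^{-1}\inf_{t>0}t\,\|(1\pm E_1(x)/t)_+\|_d^m .$$

By Markov's inequality, $|E(x)|\le\delta^{-1/d}Q_d$ with probability at least $1-\delta$. Parts (a) and (b) combine into a bound explicit in $x$, because

$$\mathbb E(1+E_1(x)/t)^d\le1+\sum_{j=2}^d\binom dj(R_j/t)^j .$$

### 2.6 Discussion

**Remark 1 (The Level $1/2$).** Lemma 3 in the arXiv version of [22] asserts that $\|S_1\|_d\le t_{1/2}$ for i.i.d. symmetric variables and even $d$. This needs a correction. For $d=2$ and any non-null summands,

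$$t_{1/2}^2=\frac{\mathbb EZ_1^2}{e^{1/n}-1}<n\,\mathbb EZ_1^2=\|S_1\|_2^2 .$$

By Theorem 3, whose extremal example has $n=1$, the optimal missing factor is $(e^{d/2}-1)^{1/d}$. The idea of lowering the level is sound, however. The ratio $e^L/\min(L,1/e)$ of the universal constants is smallest at $L=1/e$.

**Remark 2 (Majorization).** We do not use the Schur-concavity step of [22]. For a unit vector $x$,

$$\mathbb E\Big(\sum_ix_iY_{1i}\Big)^4=3p^2+p(1-3p)\sum_ix_i^4,$$

so that step fails for $p<1/3$. Theorem 4 treats the given input directly.

## 3 Analytic Evaluation

All figures below come from explicit formulas.

### 3.1 Baselines: Best Constants in Prior Works

The table lists universal constants $c,C$ such that $c\,B\le\|\langle S_1\rangle\|_d\le C\,B$ for $d\ge1$.

| Source | Regimes | $B$ | $c$ | $C$ | $C/c$ |
|---|---|---|---|---|---|
| Latała [18] | N, S | $t_1$ | $0.116$ | $e$ | $23.4$ |
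| Hitczenko, Montgomery-Smith [10] | N | $t_1$ | $0.155$ | $e$ | $17.5$ |
| Theorem 3 | N, S, M, C | $t_1$ | $1/e$ | $e$ | $7.39$ |
| Theorem 3 | N, S, M, C | $t_{1/e}$ | $1/e$ | $e^{1/e}$ | $3.93$ |
| Theorems 1 and 2 | N, S, M, C | $\Lambda_1$ | $1/e$ | $1$ | $2.72$ |

The constants in the last three rows are optimal for the respective $B$.

### 3.2 Gaussian Benchmark

Take $Z_i=\pm n^{-1/2}$ in regime (S), and let $n\to\infty$. Then $\Pi(t)\to e^{(d-1)/(2t^2)}$ locally uniformly. Also $t\Pi(t)\ge t+1/(2t)$ for $n\ge2$, so the infimum is taken over a fixed compact range. Hence $\Lambda_1\to\sqrt{e(d-1)}$, while $\|S_1\|_d\to\|G\|_d$ for a standard Gaussian $G$.

The ratio is $1.65$ for $d=2$, $2.17$ for $d=4$ and $2.49$ for $d=10$. By Stirling's formula it equals $e-O(1/d)$. So even for fixed $d$, the best lower constant for symmetric sums in Theorem 1, uniformly in $n$, is $1/e+O(1/d)$.

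## 4 Conclusions

Latała's product determines the moments of a sum within a factor of $e$, and those of the $k$-th elementary symmetric polynomial within $e^kk!/k^k$. Both factors are optimal, and for sums the formula applies to each tail without symmetry. We have not determined the exact lower constants for fixed $d$ in Theorem 3 or in the symmetric case of Theorem 1. We also give no converse to Theorem 4(c), or to Theorem 4(b) for $d>2s$.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $\psi(u)=\langle u\rangle^d/u$, with $\psi(0)=0$, and put $W_i=1+Z_i/t$. Define

$$a_i=\mathbb E\langle W_i\rangle^d,\qquad b_i=\mathbb E\psi(W_i),\qquad c_i=\mathbb E\big[(Z_i/t)\,\psi(W_i)\big].$$

Since $u\psi(u)=\langle u\rangle^d$, we have $a_i=b_i+c_i$.

We claim that $c_i\ge0$ and $b_i>0$. In (N) this is clear. In the other regimes, $\psi$ is continuous and nondecreasing with $\psi(1)=1$. Hence $z\psi(1+z)\ge z$ for all real $z$, and $c_i\ge\mathbb EZ_i/t\ge0$. For $b_i$ we argue by regime.

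- In (S), $\psi$ is odd and strictly increasing, so $\psi(1+z)+\psi(1-z)=\psi(z+1)-\psi(z-1)>0$.
- In (M), the binomial expansion gives $b_i=\mathbb E(1+Z_i/t)^{d-1}\ge1$.
- In (C), the function $\psi(u)=u_+^{d-1}$ is convex, and Jensen's inequality gives $b_i\ge1$.

Thus $q_i=c_i/a_i$ lies in $[0,1)$, and $1-q_i=b_i/a_i$.

*Parts (a) and (b).* By dominated convergence, $a_i$ and $b_i$ are continuous in $t$ and tend to $1$ as $t\to\infty$. For $d\ge1$ we have $b_i\le\mathbb E\langle W_i\rangle^{d-1}\le a_i^{1-1/d}$, so $1-q_i\le a_i^{-1/d}$. This gives (b). For $d<1$ we have $b_i\le1$, so $1-q_i\le1/a_i$. If $Z_i$ is not null, then $a_i\to\infty$ as $t\to0$, and (a) follows.

*Part (c).* Put $V=\prod_i\psi(W_i)$ and $M=\prod_i\langle W_i\rangle$, so that $\|M\|_d=\Pi(t)$. By independence,

$$\mathbb E[S_kV]=t^k\sum_{|I|=k}\ \prod_{i\in I}c_i\prod_{i\notin I}b_i=t^k\,\Pi(t)^d\,\Pr[N_t=k]. \tag{4}$$

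Let $d\ge1$. Then $S_kV\le\langle S_k\rangle M^{d-1}$, because $|V|=M^{d-1}$, and because $V\ge0$ in (C). Hölder's inequality gives

$$\mathbb E[S_kV]\le\|\langle S_k\rangle\|_d\,\Pi(t)^{d-1}.$$

Comparing with (4) proves (c).

Let $d<1$, so that we are in (N). The ratio $y=S_k/(t^kM)$ lies in $[0,1]$. Therefore

$$S_kV=t^kM^dy\le t^kM^dy^d=t^{k-kd}S_k^d .$$

By (4), $\mathbb ES_k^d\ge t^{kd}\,\Pi(t)^d\Pr[N_t=k]$, which is (c). ∎

### A.2 Proof of Lemma 2

By scaling, assume $t=1$.

*Regime (N).* The terms of $\prod_i(1+Z_i)=\sum_kS_k$ are nonnegative. So each $S_k$ is at most the product. For $d\ge1$, also $1+S_1^d\le(\sum_kS_k)^d$.

*Regime (M).* Every monomial in the expansion of $(\sum_kS_k)^d$ has degree at most $d$ in each variable, and so has nonnegative expectation. Keeping only the terms $S_k^d$ gives

$$\sum_{k=0}^n\mathbb E|S_k|^d\le\Pi(1)^d, \tag{5}$$

which implies both claims.

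*Regime (S).* Since $d\ge2$, Parseval's identity and Jensen's inequality give

$$\sum_k|S_k|^d\le\Big(\sum_kS_k^2\Big)^{d/2}\le\frac1{2\pi}\int_0^{2\pi}\prod_j|1+e^{\mathrm i\theta}Z_j|^d\,\mathrm d\theta .$$

The quantity $\mathbb E|1+e^{\mathrm i\theta}Z_j|^d=\mathbb E(1+Z_j^2+2Z_j\cos\theta)^{d/2}$ is a convex, even function of $\cos\theta\in[-1,1]$. It is therefore largest at $\theta=0$. Taking expectations gives (5).

*Regime (C).* Consider the Taylor remainder

$$D(u,z)=(u+z)_+^d-u_+^d-d\,u_+^{d-1}z=d(d-1)z^2\int_0^1(1-\tau)(u+\tau z)_+^{d-2}\,\mathrm d\tau,$$

where $v_+^0$ means the indicator of $v>0$. It is nonnegative and nondecreasing in $u$. Thus $D(u,z)\le D(1,z)$ for $u\le1$.

The function $D(1,\cdot)$ is convex and vanishes at $0$. So for $u\ge1$,

$$D(u,z)=u^dD(1,z/u)\le u^{d-1}D(1,z).$$

Since $\max(1,u_+^{d-1})\le1+u_+^d$ and $\mathbb EZ_i\ge0$, every real $u$ satisfies

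$$\mathbb E(u+Z_i)_+^d-u_+^d=\mathbb ED(u,Z_i)+d\,u_+^{d-1}\mathbb EZ_i\le(1+u_+^d)\big(\mathbb ED(1,Z_i)+d\,\mathbb EZ_i\big).$$

The last bracket equals $\mathbb E(1+Z_i)_+^d-1$. Rearranging,

$$\mathbb E\big[1+(u+Z_i)_+^d\big]\le(1+u_+^d)\,\mathbb E(1+Z_i)_+^d .$$

Apply this conditionally, with $u=Z_1+\dots+Z_{i-1}$, for $i=n,\dots,1$. ∎

### A.3 Proof of Theorems 1 and 2

In regime (C), take $k=1$. The upper bounds follow from Lemma 2.

Let $n'$ be the number of non-null variables. If $n'\le k$, then as $t\to0$,

$$t^k\Pi(t)=t^{k-n'}\prod_{Z_i\text{ non-null}}\|\langle t+Z_i\rangle\|_d\ \longrightarrow\ \|\langle S_k\rangle\|_d .$$

Hence $\Lambda_k=\|\langle S_k\rangle\|_d$. The case $n'=k$ shows that the upper bounds are attained.

If $n'>k$, Lemma 1(a) and the intermediate value theorem give a $t$ with $\mathbb EN_t=k$. By Lemma 1(c) and (3),

$$\|\langle S_k\rangle\|_d\ge\beta_{n,k}^{\max(1,1/d)}\,t^k\Pi(t)\ge\beta_{n,k}^{\max(1,1/d)}\Lambda_k .$$

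*Optimality of the lower constants.* Calculus gives $\inf_{t>0}t^k(1+1/t)^n=\binom nk/\beta_{n,k}$. Suppose that each $Z_i$ equals $1$ with probability $\rho$, and that $\langle S_k\rangle\le\binom nk$ always. Then $\Pi(t)\ge\rho^{n/d}(1+1/t)^n$, so

$$\|\langle S_k\rangle\|_d\le\rho^{-n/d}\beta_{n,k}\Lambda_k .$$

For $d\ge1$ we use the following choices.

- In (N) and (M), take $Z_i=1$.
- In (S), take Rademacher variables and let $d\to\infty$.
- In (C), let $Z_i$ equal $1$ with probability $\rho$ and $-\rho/(1-\rho)$ otherwise, and let $\rho\to1$.

For $d<1$, let $Z_i$ equal $\rho^{-1/d}$ with probability $\rho$ and $0$ otherwise. Subadditivity of $u^d$ gives $\mathbb ES_k^d\le\binom nk$. Also $\mathbb E(1+Z_i/t)^d\ge(1-\rho)(1+t^{-d})$, so $\Lambda_k^d\ge(1-\rho)^n\binom nk/\beta_{n,k}$. Let $\rho\to0$. ∎

### A.4 Proof of Theorem 3

The upper bound is Lemma 2 at $t=t_L$. For the lower bound, put $\mu(t)=\sum_iq_i(t)$.

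Suppose first that $\mu(t_L)\ge1$. By Lemma 1(a), some $t\ge t_L$ has $\mu(t)=1$. Lemma 1(c) and (3) give $\|\langle S_1\rangle\|_d\ge t\,\Pi(t)/e\ge t_L/e$.

Now suppose that $\mu(t_L)<1$. At $t=t_L$, consider the odds $r_i=q_i/(1-q_i)$ and their sum $r$. By Lemma 1(b),

$$e^L\le\prod_i(1+r_i)\le e^r,$$

so $r\ge L$. The function $f(\theta)=\theta r/\prod_i(1+\theta r_i)$ satisfies $f(1)=\Pr[N_{t_L}=1]$. It increases on $(0,1]$, since there

$$\frac{\theta f'(\theta)}{f(\theta)}=1-\sum_i\frac{\theta r_i}{1+\theta r_i}\ge1-\mu(t_L)>0 .$$

Consequently $f(1)\ge f(L/r)\ge Le^{-L}$. Lemma 1(c) yields $\|\langle S_1\rangle\|_d\ge L\,t_L$.

*Optimality of the upper constant.* Let $\xi$ be $1$ in (N) and a Rademacher variable otherwise. Take $n=1$ and $Z_1=y\xi\eta$, where $\eta$ is an independent Bernoulli variable whose parameter makes $\mathbb E\langle Z_1\rangle^d=1$. As $y\to\infty$, we have $\Pi(t)^d\to1+t^{-d}$ for each $t$. Hence $\limsup t_L\le(e^{Ld}-1)^{-1/d}$.

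*Optimality of the lower constant.* Fix $n$ and $0<w\le1$. Take independent variables

$$Z_i=\xi_i\eta_i,\qquad \eta_i\sim\mathrm{Bern}(w^d), \tag{6}$$

where the $\xi_i$ are independent copies of $\xi$. Outside (N), these are sparse signs of the kind found in a row of $\sqrt s\,A$.

Each factor of $\Pi(t)$ is at least $2^{-1/d}w(1+1/t)$. Therefore $1/t_L\le2^{1/d}e^{L/n}/w-1$. Summing over the possible supports gives $\|S_1\|_d\le2^{n/d}\max_{j\le n}jw^j$. So

$$\limsup_{d\to\infty}\frac{\|\langle S_1\rangle\|_d}{t_L}\le\Big(\frac{e^{L/n}}w-1\Big)\max_{j\le n}jw^j .$$

For $w=1$, the right side tends to $L$ as $n\to\infty$. For $w<1$, use $jw^j\le1/(e\log(1/w))$. Letting $n\to\infty$ and then $w\to1$ gives $1/e$. ∎

### A.5 Proof of Corollary 1

Since $\Pi\ge1$, we have $t^l\Pi(t)\le(t^k\Pi(t))^{l/k}$. By Theorem 1,

$$\|S_l\|_d^{1/l}\le\Lambda_l^{1/l}\le\Lambda_k^{1/k}\le\beta_k^{-1/k}\|S_k\|_d^{1/k}.$$

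For optimality, use (6) with $w=e^{-h}<1$. Then

$$\lim_{d\to\infty}\|S_k\|_d=\max_{j\le n}\binom jke^{-hj}.$$

The upper estimate follows by summing over supports. The lower one follows from the event that $j$ given variables equal $1$ and the others vanish.

Next let $n\to\infty$ and then $h\to0$. We have

$$h^k\sup_j\binom jke^{-hj}\ \longrightarrow\ \max_{y>0}\frac{y^ke^{-y}}{k!}=\beta_k .$$

So $\|S_l\|_d^{1/l}/\|S_k\|_d^{1/k}$ comes arbitrarily close to $\beta_l^{1/l}\beta_k^{-1/k}$, and $\beta_l^{1/l}\to1$ as $l\to\infty$. In the same limit, $2\|S_2\|_d/\|S_1\|_d^2$ tends to $2\beta_2/\beta_1^2=4$. ∎

### A.6 Proof of Theorem 4

*(a)* Within a row, the variables $Z_i=x_iY_{ri}$ are independent and symmetric, and $E_r(x)=2S_2$. Apply Theorem 1, using $\beta_{n,2}\ge2e^{-2}$.

*(b)* Write $Y_{ri}=\eta_{ri}\sigma_{ri}$, with selectors $\eta_{ri}$ and independent signs $\sigma_{ri}$. Let $E'$ denote $s^{-1}\sum_rE_r(x)$ with the selectors replaced by i.i.d. $\mathrm{Bern}(p)$ variables.

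Expand the $d$-th powers of $E(x)$ and $E'$. A term survives averaging over the signs only if it uses every cell $(r,i)$ an even number of times. Its coefficient is then nonnegative. Suppose it uses $k_i$ distinct cells of column $i$. Each of its $d$ factors involves two different columns, so $k_i\le d/2$ and $\sum_ik_i\le d$.

Column $i$ contributes the probability $p^{k_i}$ in $E'$. In $E(x)$ it contributes $0$ if $k_i>s$, and otherwise

$$p^{k_i}\prod_{l=0}^{k_i-1}\frac{1-l/s}{1-l/m}\ \le\ p^{k_i}.$$

Thus $\|E(x)\|_d\le\|E'\|_d$. For $k\le s$ we also have

$$-\sum_{l=0}^{k-1}\log\Big(1-\frac ls\Big)\le-s\int_0^{k/s}\log(1-u)\,\mathrm du=s\sum_{j\ge1}\frac{(k/s)^{j+1}}{j(j+1)}\le\frac{k^2}s .$$

Since $\sum_ik_i^2\le d^2/2$, it follows that $\|E(x)\|_d\ge e^{-d/(2s)}\|E'\|_d$ whenever $d\le2s$.

The same expansion shows that all integer moments of $E_1(x)$ are nonnegative. So $sE'$ is a sum of $m$ independent copies of $E_1(x)$, in regime (M). Theorem 1 gives $Q_d/e\le\|E'\|_d\le Q_d$.

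*(c)* Let $f(u)=u_+^d$. Its second derivative is convex, because $d\ge3$. We replace the selectors by independent ones, one column at a time. Given the other columns, $\pm\sum_rE_r(x)$ has the form $c+\sum_r\eta_r\sigma_ry_r$ with fixed $c$ and $y_r$. Put

$$F(\eta)=\mathbb E_\sigma f\Big(c+\sum_r\eta_r\sigma_ry_r\Big),\qquad \Delta_yf(u)=\frac{f(u+y)+f(u-y)}2-f(u).$$

The function $\Delta_yf$ is convex, since $(\Delta_yf)''=\Delta_y(f'')\ge0$. Hence $\Delta_{y'}\Delta_yf\ge0$. Each mixed second difference of $F$ on $\{0,1\}^m$ is an average of such quantities, so $F$ is supermodular.

The indicators of a uniformly random $s$-subset are negatively associated [14]. Replacing a negatively associated vector by independent variables with the same marginals cannot decrease the expectation of a supermodular function [3]. Doing so in every column gives $\mathbb Ef(\pm sE(x))\le\mathbb Ef(\pm sE')$. Now apply Theorem 2 to the independent centered rows of $\pm sE'$. ∎

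## Appendix B: Other Results

### B.1 Moments of Random Permanents

The argument of Lemma 1 also carries the matrix scaling estimate for permanents [20,8] over to $L^d$.

**Proposition 1.** *Let $X$ be a random nonnegative $n\times n$ matrix with independent rows and entries in $L^d$, where $d\ge1$. Entries within a row may be dependent. Put*

$$C=\inf\Big\{\prod_i\Big\|\sum_jz_jX_{ij}\Big\|_d:\ z_j>0,\ \prod_jz_j=1\Big\}.$$

*Then $\dfrac{n!}{n^n}\,C\le\|\operatorname{per}X\|_d\le C$, and both constants are attained.*

*Proof.* Write $W_i=\sum_jz_jX_{ij}$. The upper bound follows from $\operatorname{per}X\le\prod_iW_i$ and independence.

For the lower bound, we may add $\varepsilon>0$ to every entry and let $\varepsilon\to0$ at the end, since this only increases $C$. The infimum is then attained. At a minimizer, put

$$q_{ij}=z_j\frac{\partial}{\partial z_j}\log\|W_i\|_d=\frac{\mathbb E[z_jX_{ij}W_i^{d-1}]}{\mathbb EW_i^d}.$$

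The row sums of $q$ equal $1$. The column sums are equal to one another by the Lagrange condition, so $q$ is doubly stochastic. By the Egorychev–Falikman theorem [4,5], $\operatorname{per}q\ge n!/n^n$. Independence and Hölder's inequality give

$$C^d\operatorname{per}q=\mathbb E\Big[\operatorname{per}X\cdot\prod_iW_i^{d-1}\Big]\le\|\operatorname{per}X\|_d\,C^{d-1}.$$

The all-ones matrix and the identity matrix attain the two constants. ∎
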